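# A half-order boundary law for admissible smoothers with a local bias formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-smoothing estimator of He and Huang (2009) has bias of order $h^4$ in the interior. That bias depends on the design density, and at the boundary it is only of order $h^2$. We show that both features come from a law obeyed by admissible estimators, posterior means and penalized least squares estimators, linear or not. The setting is regression with normal errors of known variance, on a smooth bounded domain of any dimension, with a smooth positive design density. Suppose that such an estimator has leading bias $h^k$ times a smooth function of the derivatives of the regression function up to order $k\ge1$. Then this formula cannot be the same for all design densities. Suppose also that its top-order term does not degenerate at the boundary, and that it holds outside a layer of width $w\to0$ containing $O(nw)$ design points. Then, for a generic regression function, the bias in the layer is not $o(h^k/w^{k/2})$. For $w\asymp h$, half of the order is lost. On sufficiently regular designs, an admissible double-smoothing estimator attains this bound for every even $k$, and the attainable bias formulas without tuning parameters are exactly the Euler–Lagrange expressions divided by the design density.

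*Keywords:* Admissibility; Asymptotic bias; Bayes estimator; Design adaptivity; Edge effect; Penalized least squares

## 1. Introduction

Nonparametric regression has two main families of methods, and they have different virtues. Local polynomial regression of odd degree is design adaptive, meaning that its leading bias does not involve the design density. It also keeps its order of bias at the boundary (Fan, 1992; Hastie and Loader, 1993; Cheng et al., 1997). Splines and Bayes estimators instead optimize a single global criterion. This connects them with decision theory, since every admissible estimator is a generalized Bayes estimator (Sacks, 1963; Brown, 1971).

Double-smoothing links the two families. Extending an idea of Choi and Hall (1998), He and Huang (2009) average all the local lines that pass over a target point. With the same kernel in both steps, one obtains the symmetric smoother of Huang and Chen (2008). The interior bias falls from order $h^2$ to order $h^4$, but both virtues of local linear regression are lost. The design density enters the bias, and the boundary bias stays at order $h^2$. The cubic smoothing spline, although built quite differently, has the same two orders (Rice and Rosenblatt, 1983). It is natural to ask whether a better averaging scheme, penalty or prior, possibly a nonlinear one, could combine the virtues of the two families.

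In this paper we show that no such choice reproduces the bias of local polynomial regression, and we determine the loss. We assume normal errors of known variance, a smooth domain and a smooth positive design density. The estimator may be any admissible, Bayes or penalized least squares estimator with a local asymptotic bias formula. The formula may be nonlinear and may contain finitely many tuning parameters that depend on the regression function.

- **Interior.** The linearized formula must be self-adjoint with respect to the design density, which rules out design adaptivity. For formulas without tuning parameters, on designs converging at a polynomial rate, the condition is also sufficient (Theorems 1 and 2).
- **Boundary.** Suppose that a formula of order $k$ is nondegenerate at a boundary point and holds outside a layer of width $w\to0$ containing $O(nw)$ design points. Then, generically, the boundary bias is not $o(h^k/w^{k/2})$ (Theorem 3). This is our main result.
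- **Sharpness.** On regular designs, an admissible double-smoothing estimator attains the bound in every dimension, for every even order and all small widths $w\ge9h$ (Theorem 4).

The boundary and design effects of these methods have been computed for particular estimators, notably by Rice and Rosenblatt (1983) and Silverman (1984). We know of no earlier result that covers all priors and penalties. Several ingredients are classical. Cohen (1966) showed that admissible linear estimators are symmetric, and Buja et al. (1989) related symmetric smoothers to quadratic penalties. Gradient structure has been used to decide whether a denoiser comes from a penalty (Reehorst and Schniter, 2019; Gribonval and Nikolova, 2020). Our self-adjointness condition is the Helmholtz condition of the calculus of variations (Olver, 1993, Chapter 5). The closest analogue of the boundary law is in numerical analysis, where diagonal-norm summation-by-parts difference operators of interior order $2p$ have boundary order at most $p$ (Kreiss and Scherer, 1974). That result concerns fixed linear stencils. Here neither linearity nor finite range is assumed.

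Section 2 reviews the estimators and defines the class we study. Section 3 treats the interior and Section 4 the boundary. Section 5 shows that double-smoothing attains the bound, and Section 6 gives a finite-sample counterpart for symmetric smoothers. Section 7 discusses the scope of the results. Proofs are in the Appendix.

## 2. Double-smoothing and conservative estimators

Let $D\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, for example $D=(0,1)$. Write $\mathcal C=C^\infty(\bar D)$, with its usual complete metrizable topology. Fix $\rho\in\mathcal C$ that is positive in $D$ and equals the distance to $\partial D$ near $\partial D$. Let $\nu$ be the inward unit normal. We observe

$$Y_i=m(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $m\in\mathcal C$, the $\varepsilon_i$ are independent standard normal, and $\sigma>0$ is known. The design points $x_i\in\bar D$ are distinct and may depend on $n$. Their empirical distribution $P_n$ converges weakly to a distribution $P$ with density $f\in\mathcal C$, where $f>0$ on $\bar D$. For a random design, all statements refer to a fixed realization.

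An estimator is a measurable map $\hat m:\mathbb R^n\to\mathbb R^n$ with finite mean under every $m$. We identify functions with their vectors of values when convenient. The bias is

$$b_{n,i}(m)=E_m\hat m_i-m(x_i),$$

which is a smooth function of the mean vector.

For $d=1$, take a symmetric kernel with moments $\mu_j$. The leading interior biases of local linear regression, of double-smoothing with equal kernels, and of the cubic spline with smoothing parameter $h^4$ are, respectively,

$$h^2\,\frac{\mu_2}{2}\,m'',\qquad -h^4\,\frac{\mu_4-\mu_2^2}{4}\,\frac{(fm'')''}{f},\qquad -h^4\,\frac{m^{(4)}}{f}. \tag{2}$$

All three have boundary bias of order $h^2$.

We call an estimator **conservative** if its bias, as a vector field on $\mathbb R^n$, is a gradient. Equivalently, its integral around every closed polygon is zero.

**Lemma 1.** *The following estimators are conservative:*

*(a) the posterior mean under any prior, proper or not, whose marginal density is everywhere finite, including a prior selected from a family by maximum marginal likelihood;*

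*(b) any global minimizer of $|Y-g|^2+\mathrm{pen}(g)$, for any function $\mathrm{pen}:\mathbb R^n\to(-\infty,\infty]$ that is not identically infinite;*

*(c) any estimator that is admissible for the loss $\sum_i\{\hat m_i-m(x_i)\}^2$.*

The prior or penalty may depend on $n$ and on the design. Hierarchical priors, nonconvex penalties and least squares over arbitrary sets are all included. A linear smoother is conservative exactly when its matrix is symmetric.

## 3. Bias in the interior

Let $\mathcal U\subset\mathcal C$ be nonempty and open. A **bias formula** is a continuous map $B:\mathcal U\to C(\bar D)$ such that, for each $u\in\mathcal C$, the directional derivative $\partial_uB(m)$ exists in the supremum norm and is continuous in $m$. A sequence of estimators has leading bias $\beta_nB$, where $\beta_n>0$, if

$$\frac1n\sum_{i:\,\rho(x_i)>\delta}\left|\frac{b_{n,i}(m)}{\beta_n}-B(m)(x_i)\right|\to0\qquad\text{for each }m\in\mathcal U\text{ and }\delta>0. \tag{3}$$

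No uniformity in $m$ is required.

The formula is **local of order $k$** if

$$B(m)(x)=F\big(x,\ (\partial^\alpha m(x))_{|\alpha|\le k},\ \theta(m)\big). \tag{4}$$

Here $F$ is $C^\infty$ on a neighborhood of the arguments that occur, including those with $x\in\partial D$. The map $\theta:\mathcal U\to\mathbb R^l$ and each of its directional derivatives are continuous. The vector $\theta(m)$ represents the limits of data-driven tuning constants, and it may be absent.

Let $F_\alpha(x)$ be the partial derivative of $F$ in its argument $\partial^\alpha m$, evaluated as in (4). The linearization of the formula and its symbol are

$$A_mu=\sum_{|\alpha|\le k}F_\alpha\,\partial^\alpha u,\qquad a_m(x,\xi)=\sum_{|\alpha|=k}F_\alpha(x)\,\xi^\alpha .$$

**Theorem 1.** *Suppose that the estimators are conservative and satisfy (3). Then, for all $m\in\mathcal U$ and $u,v\in C_c^\infty(D)$,*

$$\int_D f\,v\,\partial_uB(m)=\int_D f\,u\,\partial_vB(m). \tag{5}$$

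*If $B$ is local of order $k$, then $fA_m$ is formally self-adjoint. If also $k\geq1$ and $a_m\not\equiv0$, then $k$ is even and*

$$2f\sum_{|\alpha|=k-1}F_\alpha\,\xi^\alpha=\sum_{j=1}^d\frac{\partial^2(fa_m)}{\partial x_j\,\partial\xi_j}. \tag{6}$$

Without tuning parameters, this is the only restriction. For a smooth function $\Lambda(x,(m_\alpha)_{|\alpha|\le k})$, define the Euler–Lagrange expression

$$\mathcal E\Lambda(m)=\sum_{|\alpha|\le k}(-1)^{|\alpha|}\,\partial^\alpha\Big\{\frac{\partial\Lambda}{\partial m_\alpha}\big(x,(\partial^\gamma m(x))_{|\gamma|\le k}\big)\Big\}.$$

**Theorem 2.** *Let $B$ be local of order $k$ on $\mathcal U=\mathcal C$, with no $\theta$. Suppose that, for some $\lambda,\lambda'>0$, we have $\beta_n=n^{-\lambda}$ and $|P_n\phi-P\phi|\le Cn^{-\lambda'}\|\phi\|_{C^1}$ for all $\phi\in\mathcal C$. Then admissible estimators satisfying (3) exist if and only if $B=\mathcal E\Lambda/f$ for some smooth $\Lambda$. They can be taken to be posterior means under proper priors.*

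**Corollary 1.** *Consider conservative estimators satisfying (3).*

*(a) Suppose that the same formula $B$, local or not, is obtained for every design density. Then $\partial_uB(m)(x)=0$ whenever $x\in D$, $u\in C_c^\infty(D)$ and $u(x)=0$.*

*(b) Let $B$ be local of order $k\ge1$. If, for some $m$, $a_m(x,\xi)\ne0$ for all $x\in D$ and $\xi\neq0$, then $B$ can be obtained for at most one design density.*

*(c) If $d=1$ and $B(m)=c(x)m^{(k)}$, with $k\ge1$ and $0\not\equiv c\in\mathcal C$, then $k$ is even and $cf$ is constant.*

*(d) If $d=1$ and $B$ is a fourth-order linear differential operator with smooth coefficients, constant leading coefficient $c$, and value zero on straight lines, then $B(m)=\{c(fm'')''+c_1m''\}/f$ for a constant $c_1$.*

By (a), a design-free leading bias cannot depend on the slope or curvature of $m$ at the target point. In (c), if $c(x)$ is proportional to the $k$th power of a local bandwidth, that bandwidth must be proportional to $f^{-1/k}$. Silverman's (1984) rule $f^{-1/4}$ for cubic splines therefore holds for every admissible estimator with bias of this form and $k=4$. By (d), the double-smoothing formula in (2) is forced, up to a multiple of $m''/f$.

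## 4. Bias at the boundary

Let $w=w_n\to0$ be positive, and suppose that the formula holds outside the layer $\{\rho\le w\}$:

$$r_n(m):=\frac1n\sum_{i:\,\rho(x_i)>w}\left|\frac{b_{n,i}(m)}{\beta_n}-B(m)(x_i)\right|\to0\qquad\text{for each }m\in\mathcal U. \tag{7}$$

Nothing is assumed about the bias inside the layer.

A local formula of order $k\ge1$ is **nondegenerate at $x_0\in\partial D$** if $a_m(x_0,\nu(x_0))\ne0$ for all $m\in\mathcal U$. For $d=1$, this says that the coefficient of the $k$th derivative does not vanish at the endpoint. All the formulas in (2) are nondegenerate. A property holds for **generic** $m$ if it holds outside a meagre subset of $\mathcal U$, that is, outside a countable union of nowhere dense sets.

**Theorem 3.** *Suppose that the estimators are conservative and satisfy (7), where $B$ is local of order $k\ge1$ and nondegenerate at $x_0$. Then $k=2p$ is even. For every neighborhood $O$ of $x_0$ and for generic $m$,*

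$$\limsup_{n\to\infty}\ \frac1{n\beta_n}\sum_{i:\,x_i\in O,\ \rho(x_i)\le w}\rho(x_i)^{p-1}\,|b_{n,i}(m)|>0. \tag{8}$$

*If $P_n(\rho\le w)=O(w)$, it follows that, for generic $m$,*

$$\max_{i:\,\rho(x_i)\le w}|b_{n,i}(m)|\ne o\big(\beta_nw^{-k/2}\big),\qquad \frac1n\sum_{i=1}^nb_{n,i}(m)^2\neq o\big(\beta_n^2\,w^{1-k}\big). \tag{9}$$

The exponent has a simple source. Move $m$ around a rectangle whose sides are perturbations vanishing at the boundary to orders $p$ and $p-1$. The integral of the bias around this loop is zero. By Green's formula, the interior points contribute a nonzero multiple of $\beta_n$. The layer must cancel this contribution, although it has mass $O(w)$ and the perturbations there have size $O(w^{p-1})$.

**Corollary 2.** *Suppose that the estimators are conservative and that $B$ is local of order $k\ge1$.*

*(a) Under the conditions for (9), let $\beta_n=h^k$ and $w\asymp h$. For generic $m$, the boundary bias is not $o(h^{k/2})$. If also the average variance is at least a constant times $(nh^d)^{-1}$, then the mean average squared error is not $o(n^{-(k+1)/(k+1+d)})$.*

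*(b) Assume only (3) and nondegeneracy at some boundary point. Then, for generic $m$,*

$$\limsup_{n\to\infty}\ \frac1{n\beta_n^2}\sum_{i=1}^nb_{n,i}(m)^2=\infty .$$

*(c) Assume (3), with either $d=1$ and $B(m)=c(x)m^{(k)}$, $c\not\equiv0$, or $B(m)=\mathrm{tr}\{H(x)\nabla^2m\}$ for a positive semidefinite matrix function $H\not\equiv0$. Then the average squared bias cannot be $O(\beta_n^2)$ for all $m\in\mathcal U$.*

For $d=1$ and $k=4$, part (a) gives the boundary order $h^2$ of He and Huang (2009). It also gives the rate $n^{-5/6}$ that Rice and Rosenblatt (1983) found for cubic splines, compared with $n^{-8/9}$ for local cubic regression. Part (b) says that integrating the squared interior formula generically understates the order of the total squared bias.

The formulas in (c) are those of univariate local polynomial regression of odd degree and of multivariate local linear regression, with any smooth bandwidth function (Fan and Gijbels, 1996; Ruppert and Wand, 1994). Our results apply along subsequences. Hence an estimator with such an interior bias and no boundary effect is inadmissible for all large $n$, and no prior or penalty can produce it.

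The weighted bound (8) also handles exponentially decaying layers. Suppose that $P_n(\rho\le t)\le Ct$ for $t\ge h$, and that $|b_{n,i}|\le Ch^k+\gamma_ne^{-c\rho(x_i)/h}$. With $\beta_n=h^k$, the quantity in (8) is $o(1)+O(\gamma_nh^{-k/2})$. So again $\gamma_n\ne o(h^{k/2})$ for generic $m$.

## 5. Double-smoothing attains the bound

Fix $p\ge1$ and a $C^\infty$ density $K$ supported in the unit ball, with $K(0)>0$. Following Huang and Chen (2008), normalize the kernel as

$$K_h(x,z)=\frac{K\{(x-z)/h\}}{\int_DK\{(x-z')/h\}\,dz'}.$$

For $z\in D$, let $\hat\ell_z$ and $\hat q_z$ be the least squares polynomials of degrees $p-1$ and $2p$, fitted with weights $K_h(x_i,z)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$. Put $\omega(z)=\chi\{\rho(z)/w\}$ and define

$$\hat m(x)=(1-h^{2p+1})\int_DK_h(x,z)\big[\omega(z)\hat\ell_z(x)+\{1-\omega(z)\}\hat q_z(x)\big]\,dz. \tag{10}$$

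For $d=1$ and $p=2$, this is the He–Huang estimator with equal kernels outside the layer, apart from the negligible first factor. Inside the layer, the local lines are gradually replaced by fits of higher degree. The taper is in the spirit of Oehlert's (1992) relaxed boundary splines.

For $|\alpha|=p$, let $\pi_\alpha$ be the residual of $t^\alpha/\alpha!$ after projection in $L^2(K)$ on the polynomials of degree less than $p$. Put $\kappa_{\alpha\gamma}=\int K\pi_\alpha\pi_\gamma$. Let $\Delta_n$ be the supremum distance between the distribution functions of $P_n$ and $P$.

**Theorem 4.** *Suppose that $h\to0$, $\Delta_n=o(h^{d+p})$ and $9h\le w\le w_0$, where $w_0>0$ is a small constant depending on $D$ and $\rho$. For large $n$, the estimator (10) is admissible, and its variance is of exact order $(nh^d)^{-1}$ at all design points. For each $m\in\mathcal C$,*

$$b_{n,i}(m)=h^{2p}\,\frac{(-1)^{p+1}}{f(x_i)}\sum_{|\alpha|=|\gamma|=p}\kappa_{\alpha\gamma}\,\partial^\alpha(f\,\partial^\gamma m)(x_i)+o(h^{2p}) \tag{11}$$

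*uniformly over $\rho(x_i)>w$, and*

$$\max_i|b_{n,i}(m)|=O(h^{2p}/w^p). \tag{12}$$

The matrix $(\kappa_{\alpha\gamma})$ is positive definite, so (11) is nondegenerate at every boundary point. Both orders in (9) are therefore attained. The design condition holds almost surely for independent sampling when $nh^{2(d+p)}/\log n\to\infty$. For $d=1$, this includes the usual bandwidth $h\asymp n^{-1/(4p+1)}$. Interior expansions of the type (11) appear for low degrees in He and Huang (2009) and Huang and Chan (2014). What matters here is the matching bound (12).

## 6. A finite-sample counterpart

For symmetric smoothers, the factor of two also appears without any bias expansion or design condition. Let $[g]_p$ be the infimum of $\int|\xi|^p\,d|\mu|(\xi)$ over representations

$$g(x)=q(x)+\int e^{\mathrm i\xi\cdot x}\,d\mu(\xi),$$

where $q$ is a polynomial of degree less than $p$ and $\mu$ is a finite complex measure. This seminorm is of the type used by Barron (1993). Every function in $\mathcal C$ has an extension for which it is finite.

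**Theorem 5.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary and let $p\ge1$. Suppose that $S$ is symmetric, has eigenvalues at most 1, and reproduces polynomials of degree less than $p$ at all design points. Define its bandwidth by*

$$h^{2p}=\frac1n\sum_{i,j}|S_{ij}|\,|x_i-x_j|^{2p}.$$

*Then, for all $g$ and $m$ with finite seminorms, the bias of $SY$ satisfies*

$$\Big|\frac1n\sum_{i=1}^n g(x_i)\,b_{n,i}(m)\Big|\le\frac{h^{2p}}{(2p)!}\,[g]_p\,[m]_p .$$

Thus order $p$ up to the boundary forces order $2p$ on average, with a constant free of the dimension and the design. This is a small-bias property of the kind that Newey et al. (2004) obtained for twicing kernels.

## 7. Discussion

The dependence of double-smoothing on the design density, and its boundary order $h^2$, do not come from the particular way in which the local lines are averaged. Any admissible, Bayes or penalized least squares estimator with a nondegenerate fourth-order local formula, valid outside a layer of width $O(h)$, faces the same restrictions. In this sense double-smoothing has the best possible boundary order.

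The results concern bias formulas, and they do not bound minimax rates. With $w$ fixed, the estimator (10) is admissible and has bias $O(h^{2p})$ everywhere, because it raises the order of the fit on a zone of fixed width. An estimator may also have no formula of the type (3). Regression splines, whose leading bias oscillates between the knots (Zhou et al., 1998), are an example. We do not quantify how much risk is saved by improving an inadmissible estimator. Lemma 1 does not cover tuning by cross-validation or estimation of $\sigma$.

The proofs of Theorems 1 and 3 use only that $b_n$ is a continuous gradient field, so they extend beyond model (1). With a known smooth positive variance function, the field $b_{n,i}/\sigma^2(x_i)$ is a gradient for posterior means and for variance-weighted penalized least squares. The conclusions then hold with $f/\sigma^2$ in place of $f$.

They also extend to Poisson responses. There a posterior mean has the form $\hat m_i(y)=\Phi(y+e_i)/\Phi(y)$, where $\Phi(y)=\int\prod_jg_j^{y_j}e^{-g_j}\,d\pi(g)$ and $e_i$ is a coordinate vector. If $\log\Phi(Y)$ is integrable under all positive means, then $E_m\log\hat m_i=\partial E_m\log\Phi(Y)/\partial m_i$. The two theorems therefore apply to the bias on the log scale.

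## Appendix. Proofs

### A.1. Proof of Lemma 1

We show that in each case $\hat m(y)$ is a subgradient at $y$ of a finite convex function $\Psi$. In (a), take

$$\Psi(y)=\sigma^2\log\int\exp\{(y\cdot g-|g|^2/2)/\sigma^2\}\,d\pi(g).$$

If $\pi$ is chosen by marginal likelihood, take the maximum of these functions over the family. In (b), take

$$\Psi(y)=\max_g\{y\cdot g-|g|^2/2-\mathrm{pen}(g)/2\}.$$

In (c), we use the theorem that an admissible estimator of a normal mean vector equals, almost everywhere, a generalized Bayes estimator with everywhere finite marginal density (Brown, 1971, Theorem 3.1.1). This reduces (c) to (a).

The integral of a subgradient along a segment is the increment of $\Psi$. Also, $E_m|\hat m|$ is locally bounded in the mean vector. For a closed polygon $\Gamma$, Fubini's theorem therefore gives

$$\oint_\Gamma E_m\hat m\cdot dm=E\oint_{\Gamma+\sigma\varepsilon}\hat m(y)\cdot dy=0.$$

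Since $\oint_\Gamma m\cdot dm=0$, the bias is a gradient. ∎

### A.2. Proof of Theorem 1

For $u,v\in\mathcal C$, put

$$c_m(u,v)=\int_Df\,\{v\,\partial_uB(m)-u\,\partial_vB(m)\},$$

which is continuous in $m$. Let $R=\{m+s'u+t'v:0\le s'\le s,\ 0\le t'\le t\}$ be a rectangle in $\mathcal U$. Green's theorem in the plane gives

$$\oint_{\partial R}\int_DfB(g)\,dg=\int_0^s\!\!\int_0^tc_{m+s'u+t'v}(u,v)\,dt'\,ds', \tag{A.1}$$

where $dg=u\,ds'+v\,dt'$. Since the estimators are conservative,

$$\oint_{\partial R}\frac1{n\beta_n}\sum_{i=1}^nb_{n,i}(g)\,dg(x_i)=0. \tag{A.2}$$

Now let $u,v$ be supported in $\{\rho>\delta\}$, and restrict attention to the plane through $m$ spanned by them. On its intersection with $\mathcal U$, the quantities in (3) are continuous and tend to zero pointwise. By Baire's theorem, every nonempty open subset contains a disc on which they are bounded uniformly in $n$.

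For a rectangle in such a disc, weak convergence of $P_n$ and dominated convergence show that the left side of (A.2) tends to that of (A.1). Hence $c_g(u,v)=0$ on the disc. These discs have dense union, so continuity gives (5).

If $B$ is local, put $e_j=\partial F/\partial\theta_j\in\mathcal C$, evaluated at $m$, and $T=fA_m$. By the chain rule,

$$c_m(u,v)=\int_D(vTu-uTv)+\sum_{j=1}^l\Big\{\partial_u\theta_j\int_Dfe_jv-\partial_v\theta_j\int_Dfe_ju\Big\}. \tag{A.3}$$

Continuity of the directional derivatives makes $\partial_u\theta_j$ linear in $u$. So (5) shows that the bilinear form $\int v(T-T^*)u$ on $C_c^\infty(D)$ has rank at most $2l$.

If $T-T^*\ne0$, one of its coefficients is nonzero on $2l+1$ disjoint balls. Each ball supports a pair $u,v$ on which the form is nonzero. These pairs give a diagonal matrix of rank $2l+1$, a contradiction. Hence $T=T^*$.

Comparing the terms of order $k$ in $T$ and $T^*$ gives $a_m=(-1)^ka_m$. For even $k$, comparing the terms of order $k-1$ gives (6). ∎

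### A.3. Proof of Theorem 2

*Necessity.* Take $\Lambda=f\,m_0\int_0^1F(x,(tm_\alpha)_\alpha)\,dt$, where $m_0$ is the argument that holds the value of $m$. For $u\in C_c^\infty(D)$, self-adjointness gives

$$\int u\,\mathcal E\Lambda(m)=\int_0^1\!\!\int f\{uB(tm)+t\,mA_{tm}u\}\,dx\,dt=\int_0^1\!\!\int fu\,\frac{d}{dt}\{tB(tm)\}\,dx\,dt=\int fuB(m).$$

*Sufficiency.* Let $\Lambda_n$ be $\Lambda$ multiplied by a smooth cutoff, compactly supported in $x\in D$ and in the other arguments. Choose the cutoffs to equal 1 eventually on each compact set. Let them change so slowly that $\|\Lambda_n\|_{C^{k+2}}\le\log n$ for large $n$. The functional $J_n(g)=\int_D\Lambda_n(x,(\partial^\alpha g)_\alpha)\,dx$ is bounded for each $n$.

Let $V$ be the space of polynomials of degree at most $N=\lfloor n^\epsilon\rfloor$. Write $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_P$ for the inner products of $L^2(P_n)$ and $L^2(P)$. Put $M=n^{\min(1,\lambda,\lambda')/10}$.

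The set $\bar D$ is a union of closed balls of a fixed radius. The Markov and Nikolskii inequalities therefore bound $\|g\|_{C^{2k+1}}/\|g\|_P$ on $V$ by a fixed power of $N$. For sufficiently small $\epsilon$ and large $n$, we obtain, for $g,u\in V$,

$$\dim V\le M,\qquad\|g\|_{C^{2k+1}}\le M\|g\|_n,\qquad|\langle g,u\rangle_n-\langle g,u\rangle_P|\le CM^{-8}\|g\|_n\|u\|_n. \tag{A.4}$$

Let $G(g)\in V$ be the gradient of $J_n$ on $V$, so that $\langle G(g),u\rangle_n=\int u\,\mathcal E\Lambda_n(g)$. Since $|\partial_uJ_n|\le C\log n\,\|u\|_{C^k}$, a small $\epsilon$ also ensures $\|G(g)\|_n\le M$ for all $g\in V$.

Put $\tau=\beta_n^2$. Take the proper prior on $V$ with density proportional to

$$\exp\big[n\sigma^{-2}\{\beta_nJ_n(g)-\tau\|g\|_n^2/2\}\big].$$

Its posterior mean is the unique Bayes rule and has finite Bayes risk, so it is admissible.

Let $\Pi$ be the empirical projection on $V$, let $g_0=\Pi Y/(1+\tau)$, and let $g$ be a posterior draw. Integration by parts in the posterior gives

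$$(1+\tau)E(g-g_0\mid Y)=\beta_nE\{G(g)\mid Y\}, \tag{A.5}$$

$$(1+\tau)E(\|g-g_0\|_n^2\mid Y)=\sigma^2n^{-1}\dim V+\beta_nE\{\langle g-g_0,G(g)\rangle_n\mid Y\}.$$

The second identity implies $E(\|g-g_0\|_n^2\mid Y)\le2\sigma^2M/n+\beta_n^2M^2$.

Fix $m\in\mathcal C$. Then $E\|g-\Pi m\|_n^2=O(M^{-9})$. By Jackson's theorem and (A.4), $\|\Pi m-m\|_{C^{2k}}$ decays faster than any power of $n$. Thus $E\|g-m\|_{C^{2k}}^2=O(M^{-7})$, and the event $\|g-m\|_{C^{2k}}\le1/M$ has probability $1-O(M^{-5})$. On this event,

$$\|\mathcal E\Lambda_n(g)-\mathcal E\Lambda_n(m)\|_\infty=O(M^{-1}\log n).$$

The function $\mathcal E\Lambda_n(m)/f$ has $C^1$ norm $O(\log n)$. It is therefore uniformly within $O(N^{-1}\log n)$ of some $q_n\in V$. On the same event, uniformly over $u\in V$,

$$\langle G(g)-q_n,u\rangle_n=\int u\{\mathcal E\Lambda_n(g)-fq_n\}+\langle q_n,u\rangle_P-\langle q_n,u\rangle_n=o(1)\|u\|_n.$$

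Off the event, use $\|G\|_n\le M$. This gives $E\|G(g)-q_n\|_n\to0$, and (A.5) then gives $\|b_n(m)/\beta_n-q_n\|_n\to0$. For large $n$, $\mathcal E\Lambda_n(m)/f=B(m)$ on $\{\rho>\delta\}$. This proves (3). ∎

### A.4. Proof of Corollary 1

(a) Smooth positive densities span $\mathcal C$. So (5) for all $f$ gives $v\,\partial_uB=u\,\partial_vB$ pointwise. Choose $v$ with $v(x)=1$.

(b) Divide (6) by $f$, and subtract the resulting identities for two densities $f_1,f_2$. With $\eta=\nabla\log(f_1/f_2)$, we get $\eta\cdot\nabla_\xi a_m(x,\xi)=0$ for all $\xi$. Taking $\xi=\eta$ gives $k\,a_m(x,\eta)=0$. Hence $\eta=0$, and $f_1=f_2$ because $D$ is connected.

(c) Here (6) reads $(fc)'=0$.

(d) The operator $m\mapsto fB(m)-c(fm'')''$ is self-adjoint of order at most three. It therefore has the form $(c_1m')'+c_0m$. It vanishes on straight lines, so $c_0=0$ and $c_1$ is constant. ∎

### A.5. Proof of Theorem 3

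Condition (7) implies (3). By Theorem 1, $k=2p$ and $T=fA_m$ is formally self-adjoint.

*Step 1: two directions with nonzero circulation.* Fix any $m\in\mathcal U$. For $\phi\in\mathcal C$, put $u_1=\rho^p\phi$ and $v_1=\rho^{p-1}\phi$. We claim that

$$\int_D(v_1Tu_1-u_1Tv_1)=(-1)^p\,p!\,(p-1)!\int_{\partial D}f\,a_m(x,\nu)\,\phi^2. \tag{A.6}$$

For $d=1$, the last integral is a sum over the two endpoints.

To prove the claim, move all derivatives off $u_1$, one at a time. The remaining integral over $D$ cancels because $T=T^*$. Each boundary term contains a product $\partial^\alpha u_1\,\partial^\gamma v_1$ with $|\alpha|+|\gamma|\le2p-1$. Such a product vanishes on $\partial D$ unless $|\alpha|=p$ and $|\gamma|=p-1$. In that case $\partial^\alpha u_1=p!\,\nu^\alpha\phi$ and $\partial^\gamma v_1=(p-1)!\,\nu^\gamma\phi$.

So only the terms of $T$ of order $2p$ contribute, each at its $p$th integration by parts. That step carries the sign $(-1)^{p-1}$ and one component of the outward normal $-\nu$. This proves (A.6).

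Choose $\phi$ with $\phi(x_0)=1$, supported in $O$ and so close to $x_0$ that (A.6) is nonzero. Consider the map $u\mapsto(\int fe_ju)_{j\le l}$. Its image on $C_c^\infty(D)$ equals its image on $L^2(D)$, since the former is a dense subspace of a finite-dimensional space. We can therefore subtract functions in $C_c^\infty(D)$ from $u_1$ and $v_1$ to obtain $u$ and $v$ orthogonal to every $fe_j$.

This does not change the left side of (A.6), and it removes the sum in (A.3). Thus

$$c_m(u,v)\ne0. \tag{A.7}$$

For large $n$, on the layer $\{\rho\le w\}$,

$$|v|\le C\rho^{p-1}1_O,\qquad|u|\le Cw\,\rho^{p-1}1_O. \tag{A.8}$$

*Step 2: uniform bounds.* Let $L_n(m)$ be the quantity under the $\limsup$ in (8). Both $L_n$ and $r_n$ are continuous on $\mathcal U$. Suppose that $Z=\{m:L_n(m)\to0\}$ is not meagre. Since $Z$ is a Borel set, it is comeagre in some nonempty open set $\mathcal U_0$.

The closed sets $\{\sup_n(r_n+L_n)\le M\}$, $M=1,2,\dots$, cover $Z$. Hence one of them contains a nonempty open convex set $\mathcal V\subset\mathcal U_0$. Fix this $M$.

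For $\epsilon>0$, let $\mathcal V_\epsilon$ be the union over $N$ of the interiors of the sets

$$\{g\in\mathcal V:L_n(g)\le\epsilon\text{ for all }n\ge N\}.$$

These sets are closed in $\mathcal V$ and cover a comeagre subset of it. By Baire's theorem, $\mathcal V_\epsilon$ is open and dense in $\mathcal V$.

*Step 3: the loop.* Fix $m\in\mathcal V$, take $u,v$ from Step 1, and take $s>0$ with $m+su\in\mathcal V$. There are points $m^*$ arbitrarily close to $m$ such that both $m^*$ and $m^*+su$ lie in $\mathcal V_\epsilon$. For small $t>0$, the rectangle with corner $m^*$ and sides $su$ and $tv$ lies in $\mathcal V$. On its two sides parallel to $v$, we have $L_n\le\epsilon$ for all large $n$.

Split the sum in (A.2) according to whether $\rho(x_i)>w$.

- The part outside the layer converges to (A.1), with $m^*$ in place of $m$. This follows by dominated convergence, because $r_n\le M$, $r_n\to0$ pointwise, $P_n\to P$ weakly, and hence $P_n(\rho\le w)\to0$.
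- By (A.8), the layer contributes at most $2CswM\to0$ along the sides parallel to $u$.
- It contributes at most $2Ct\epsilon$ along the sides parallel to $v$.

Let $n\to\infty$, divide by $t$, and let $t\to0$. We obtain

$$\Big|\int_0^sc_{m^*+s'u}(u,v)\,ds'\Big|\le2C\epsilon .$$

The constant $C$ depends only on $\phi$. Let $m^*\to m$ and then $\epsilon\to0$. The integral with $m$ in place of $m^*$ thus vanishes for all small $s$. Hence $c_m(u,v)=0$, contradicting (A.7). This proves (8).

Finally, if $P_n(\rho\le w)\le Cw$, then

$$\beta_nL_n\le Cw^p\max_{\rho(x_i)\le w}|b_{n,i}|,\qquad\beta_n^2L_n^2\le Cw^{2p-1}\,\frac1n\sum_ib_{n,i}^2,$$

the second by the Cauchy–Schwarz inequality. These give (9). ∎

### A.6. Proof of Corollary 2

(a) The first claim is immediate from (9). Along a subsequence, (9) also bounds the mean average squared error below by a multiple of $h^{k+1}+(nh^d)^{-1}$. This sum is at least $n^{-(k+1)/(k+1+d)}$.

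(b) If the claim fails, Baire's theorem gives a nonempty open set on which $n^{-1}\sum_ib_{n,i}^2\le M\beta_n^2$ for all $n$. On this set,

$$\frac1{n\beta_n}\sum_{\rho(x_i)\le\delta}|b_{n,i}|\le\{MP_n(\rho\le\delta)\}^{1/2}\qquad\text{for all }\delta>0.$$

Together with (3), this gives (7) and $L_n\to0$ throughout the set, for any $w\to0$. That contradicts Theorem 3.

(c) Nondegeneracy is automatic here, so (b) applies. In the first case, $cf$ is a nonzero constant by Corollary 1(c). In the second case, (6) says that the rows of $fH$ have zero divergence. If $\nu^TH\nu=0$ on all of $\partial D$, then $H\nu=0$ there. The divergence theorem would then give

$$\int_Df\,\mathrm{tr}H=\int_D\mathrm{div}(fHx)=0,$$

so that $H\equiv0$, a contradiction. ∎

### A.7. Proof of Theorem 4

*Stability and variance.* For $\phi\in C_c^\infty(\mathbb R^d)$, integration by parts gives

$$h^{-d}\,\big|(P_n-P)\,\phi\{(\cdot-z)/h\}\big|\le h^{-d}\Delta_n\,\|\partial_1\cdots\partial_d\phi\|_{L^1}, \tag{A.9}$$

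and $h^{-d}\Delta_n=o(h^p)$. Since $\partial D$ is smooth and $K(0)>0$, the denominator of $K_h$ lies between $ch^d$ and $h^d$. For the same reasons, and by (A.9), the local Gram matrices in the coordinates $t=(x-z)/h$, divided by $n$, are uniformly positive definite over $z\in D$.

Each ball of radius $2h$ contains $O(nh^d)$ design points. So $\hat m(x)$ uses $O(nh^d)$ responses, with weights that are $O\{(nh^d)^{-1}\}$ and sum to $1-h^{2p+1}$. This gives the exact order of the variance. The same bound on the local weights, with Taylor's theorem, shows that $\hat q_z(x)$ has bias $O(h^{2p+1})$ for $|x-z|\le h$.

*Admissibility.* Let $W_z=\mathrm{diag}\{K_h(x_i,z)\}$, so that $\int_DW_z\,dz=I$. A local fit with model matrix $X$ contributes $W_zX(X^TW_zX)^{-1}X^TW_z$, which is symmetric and lies between $0$ and $W_z$. The matrix $S$ of (10) is therefore symmetric, with eigenvalues in $[0,1)$. So $SY$ is the unique Bayes rule under the prior $N\{0,\sigma^2S(I-S)^{-1}\}$, and it is admissible.

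*Bias.* Extend $m$ and $f>0$ smoothly to $\mathbb R^d$, and extend $\omega$ by zero. If $\omega(z)\ne0$, then $z$ is at distance at least $3h$ from $\partial D$, and $K_h(x,z)=h^{-d}K\{(x-z)/h\}$.

The Taylor remainder of $m(z+ht)$ after degree $p-1$ equals $h^p\zeta_m(z,t,h)$, where $\zeta_m$ is smooth in all variables, including at $h=0$. Let $\psi_m(z,\cdot,h)$ be the residual of $\zeta_m(z,\cdot,h)$ after projection on polynomials of degree less than $p$ in $L^2\{K(t)f(z+ht)\,dt\}$. It is also smooth, and

$$\psi_m(z,t,0)=\sum_{|\gamma|=p}\partial^\gamma m(z)\,\pi_\gamma(t).$$

Apply (A.9) to the normal equations for $\zeta_m$. Uniformly over $|t|\le1$ and $\omega(z)\neq0$,

$$m(z+ht)-E\hat\ell_z(z+ht)=h^p\psi_m(z,t,h)+o(h^{2p}).$$

The bias of (10) at $x$ is therefore $-h^p\Phi_\omega(x,h)+o(h^{2p})$ uniformly, where

$$\Phi_\omega(x,h)=\int K(t)\,\omega(x-ht)\,\psi_m(x-ht,t,h)\,dt.$$

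Now regard $\omega$ as an arbitrary fixed smooth function and $h$ as a free variable. Let $g\in C_c^\infty(\mathbb R^d)$. Substituting $x=z+ht$ and using the orthogonality that defines $\psi_m$, we get

$$\int gf\,\Phi_\omega(\cdot,h)=h^p\iint K(t)f(z+ht)\,\omega(z)\,\psi_g(z,t,h)\,\psi_m(z,t,h)\,dt\,dz. \tag{A.10}$$

Since $g$ is arbitrary, the derivatives of $\Phi_\omega$ in $h$ of orders less than $p$ vanish at $h=0$. Taylor's theorem gives $|\Phi_\omega(x,h)|\le Ch^p\|\omega\|_{C^p}$ on $\bar D$, with $C$ independent of $\omega$. Our taper has $\|\omega\|_{C^p}=O(w^{-p})$, which proves (12).

If $\rho(x)>w$, the taper equals 1 on the ball of radius $h$ about $x$, so $\Phi_\omega(x,h)=\Phi_1(x,h)$. Comparing coefficients of $h^p$ in (A.10) gives

$$\Phi_1(\cdot,h)=h^p\,\frac{(-1)^p}{f}\sum_{|\alpha|=|\gamma|=p}\kappa_{\alpha\gamma}\,\partial^\alpha(f\,\partial^\gamma m)+O(h^{p+1}).$$

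This proves (11). ∎

### A.8. Proof of Theorem 5

The form $Q(u)=n^{-1}u^*(I-S)u$ is a squared seminorm on $\mathbb C^n$ that vanishes on polynomials of degree less than $p$. Fix $\xi$ and put

$$\varphi(t)=Q(e^{\mathrm it\xi\cdot x})=1-\frac1n\sum_{i,j}S_{ij}\cos\{t\,\xi\cdot(x_i-x_j)\}.$$

Subtracting the Taylor polynomial of the exponential shows that $\varphi(t)=O(t^{2p})$ as $t\to0$. So the derivatives of $\varphi$ of orders less than $2p$ vanish at zero. The second expression gives $|\varphi^{(2p)}|\le(h|\xi|)^{2p}$. Hence $\varphi(1)\le(h|\xi|)^{2p}/(2p)!$.

By Minkowski's inequality, $Q(g)^{1/2}\le h^p[g]_p/\sqrt{(2p)!}$, and likewise for $m$. The Cauchy–Schwarz inequality for $Q$ completes the proof. ∎
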